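# Counting and Averaging Stable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilized regression predicts a response in unseen environments by averaging the regressions on all sets of predictors that look stable and predictive. We ask what this average gains over the best-looking set, and what the number of averaged sets says about the result. For linear Gaussian models with $K$ randomly shifted environments, that number is a certificate. If a fraction $\rho$ of the candidate sets have observed instability at most $t$, then the true instability of their average is at most $t\rho^{-1/(K-1)}$, up to a logarithmic factor, however the sets were picked. The certificate extends to arbitrary weights and yields a convex program for choosing them. In causal models, and without faithfulness, the resulting average approaches the risk of the stable blanket at the minimax rate. Selection is provably worse. We give a model in which the average succeeds with polynomially many observations, while every set that is Pareto optimal for fit, stability and size fails up to exponentially large sample sizes.

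## 1 Introduction

When a regression has to work under perturbations stronger than those in the training data, a common strategy is to use only predictors whose relation to the response is the same in all observed environments. Pfister et al. (2019) identify the best such set in a causal model, the *stable blanket*. Their estimator, *stabilized regression*, does not try to select this set. It gives many sets a stability score and a prediction score, and averages over those that do well on both.

They motivate the average by the uncertainty in checking stability, and support it by simulations with five training environments and test shifts ten times as large as the training shifts. Their theory concerns population quantities, for which a single set is enough. This leaves open whether averaging has any provable role. We show that it does, and that the relevant statistic is one the algorithm already computes: the number of sets it averages over.

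### 1.1 Counting stable sets

The idea is as follows. A regression looks stable if its mean residual is nearly the same in all $K$ environments. Suppose its mean residual in a random environment has standard deviation $\tau$. Then the $K$ observed values agree to within $t$ with probability of order $(t/\tau)^{K-1}$.

A search over exponentially many sets will find such accidents. It will even prefer them, because unstable predictors often improve the fit. But sets with instability $\tau$ that pass by accident make up only about a fraction $(t/\tau)^{K-1}$ of the candidates. If a fraction $\rho$ passes, most of the passing sets should therefore satisfy
$$\tau\lesssim t\,\rho^{-1/(K-1)}.$$
We cannot tell which sets these are, but an average does not need to know. Theorem 2.1 makes this precise for all weights at once.

### 1.2 Related work

The population theory of stable blankets has been extended by Kühne et al. (2026) and Xiang (2026). Following Peters et al. (2016), several methods select one set by optimizing fit and invariance (Rojas-Carulla et al., 2018; Fan et al., 2024; Gu et al., 2024; Zhang et al., 2026). The finite-sample guarantees in this line depend on how clearly the relevant wrong sets violate invariance. The minimax rates of Zhou et al. (2026) likewise assume sufficiently diverse environments. We assume no such margin. Wu et al. (2025) place a posterior on subsets, Gamella and Heinze-Deml (2020) count stable sets to design experiments, and Goddard et al. (2022) prove lower bounds for support recovery.

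Anchor regression (Rothenhäusler et al., 2021) protects against shifts in the span of the observed ones. Guarantees for new directions typically need a number of environments that grows with the dimension or the accuracy (Rosenfeld et al., 2021; Chen et al., 2022; Parulekar et al., 2022; Dwork et al., 2025). Here $K\ge2$ can be fixed. The closest work on averaging is by Kostin et al. (2026), who aggregate subset regressions using labeled data from the target. We use no target data.

Several of our tools are borrowed. Adjusting confidence statements by the fraction of selected hypotheses is due to Benjamini and Yekutieli (2005) and Blanchard and Fleuret (2007). We combine it with small-ball bounds, as in Mendelson (2015), and with the truncation argument of Stein and Weiss (1969). Theorem 3.3 uses the second moment method for number partitioning (Karmarkar et al., 1986; Costello, 2009). Proposition 3.4 adapts a classical argument against selectors (Juditsky et al., 2008). The proof of Theorem 3.5 is in the spirit of the all-or-nothing results of Reeves et al. (2019).

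### 1.3 Contributions

We prove an observable bound on the instability of every weighted average of subset regressions, and a sharp oracle inequality for the weights that it suggests. Neither result needs a causal model. We then show that optimizing the scores can require exponentially more data than averaging. Finally, we show that the average is minimax optimal among all procedures when environments are few. Its excess risk under shifts amplified by a factor $R$ has order
$$R^2\,4^{m/(K-1)}/n .$$
Here $n$ is the sample size per environment, and $m$ counts only the variables in the stable blanket and those that must be excluded. To our knowledge these are the first finite-sample guarantees for the averaging step of stabilized regression.

### 1.4 Outline

Section 2 contains the sampling model and the certificate. Section 3 adds causal structure and gives the negative results. Section 4 constructs and analyzes the weights. All proofs are in Appendix A. Throughout, $c$, $C$ and $C_0$ are positive universal constants, and $c$ and $C$ may change from line to line.

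## 2 Multi-environment regression

Write $W=(X^1,\dots,X^d,Y)$ and $[d]=\{1,\dots,d\}$.

**Setting 1 (random shifts).** In each of $K\ge2$ environments we observe $n\ge2$ points
$$W_{e,i}=\mu+a_e+\xi_{e,i},\qquad a_e\sim\mathcal N(0,H),\quad \xi_{e,i}\sim\mathcal N(0,\Sigma).$$
All $a_e$ and $\xi_{e,i}$ are independent, and $\mu$, $H\succeq0$ and $\Sigma\succ0$ are unknown. A test point is $\mu+Ra+\xi$, with fresh copies $a,\xi$ and a given $R\ge1$. The risk of a function $f$ is $\operatorname{Risk}(f)=\mathbb E(Y-f(X))^2$, with the expectation over the test point only. We set $k=K-1$, $N=Kn$ and $\nu=N-K$, and assume $\nu>d$.

Let $\bar W_e$ be the environment means and $\bar W=(\bar X,\bar Y)$ the overall mean. Define
$$\hat\Sigma=\frac1\nu\sum_{e,i}(W_{e,i}-\bar W_e)(W_{e,i}-\bar W_e)^\top,\qquad
\hat H=\frac1k\sum_e(\bar W_e-\bar W)(\bar W_e-\bar W)^\top .$$
An orthogonal transformation of the environment means gives $\sqrt K\,\bar W$ and $k$ independent *contrasts* $M_i\sim\mathcal N(0,H+\Sigma/n)$, with $k\hat H=\sum_iM_iM_i^\top$. The statistics $\hat\Sigma$, $(M_i)_i$ and $\bar W$ are independent. For $v\in\mathbb R^{d+1}$ put
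$$Q(v)=v^\top\Sigma v,\quad \hat Q(v)=v^\top\hat\Sigma v,\quad \tau(v)^2=v^\top(H+\Sigma/n)v,\quad \hat\tau(v)^2=v^\top\hat Hv .$$

For $S\subseteq[d]$, let $\hat v_S=(-\hat\beta_S,1)$ minimize $\hat Q$ over slopes supported on $S$, and let
$$\hat f^S(x)=\bar Y+\hat\beta_S^\top(x-\bar X).$$
This is least squares after centering each environment. Pfister et al. use pooled least squares; centering makes the slopes independent of the contrasts.

The *prediction score* of $S$ is $\hat Q_S=\hat Q(\hat v_S)$. Its *stability score* is $\hat\tau_S=\hat\tau(\hat v_S)$, the standard deviation of its $K$ mean residuals. For both scores, small values are good.

By *weights* we mean a probability vector $w$ on subsets. We write $\hat f_w=\sum_Sw_S\hat f^S$ and $\hat v_w=\sum_Sw_S\hat v_S$, so that
$$\operatorname{Risk}(\hat f_w)=Q(\hat v_w)+R^2\,\hat v_w^\top H\hat v_w+\big(\hat v_w^\top(\bar W-\mu)\big)^2. \tag{2.1}$$
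The middle term is the difficult one. Since $\hat H$ has rank at most $k$, it misses most directions of $H$.

Fix $\delta\in(0,1/2)$ and a distribution $\pi$ on subsets that does not depend on the data. All weights are supported on the support of $\pi$. Let $L=\log(e/\delta)+\sum_S\pi_S\log(1/\pi_S)$, and define the observable convex function
$$\psi(w)=\sqrt e\,\delta^{-1/k}\max\Big\{\sum_Sw_S\hat\tau_Sr_S:\ r\ge0,\ \ \max_S\pi_Sr_S^k\le1,\ \ \sum_S\pi_Sr_S^k\le L\Big\}.$$

**Theorem 2.1 (certificate for all averages).** *In Setting 1, with probability at least $1-2\delta$, all weights $w$ satisfy $\tau(\hat v_w)\le\psi(w)$. Moreover,*
$$\psi(w)\le\sqrt e\,\delta^{-1/k}\min\Big\{\sum_Sw_S\hat\tau_S\pi_S^{-1/k},\ \ L^{1/k}\Big\|\frac{w\hat\tau}{\pi}\Big\|_{L^{k/(k-1)}(\pi)}\Big\}. \tag{2.2}$$

The first term in (2.2) is what a union bound gives. The second rewards weights that are spread out, in a way that depends on the number of environments. It is a maximum norm for $K=2$ and a Euclidean norm for $K=3$, and it approaches an $\ell^1$ norm as $K$ grows. Spreading thus matters most when environments are few. For equal weights we obtain a statement about counts.

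**Corollary 2.2 (counting certificate).** *Fix $M$ candidate sets. With probability at least $1-2\delta$, for every nonempty collection $\mathbb A$ of candidates, the uniform weights $w$ on $\mathbb A$ satisfy*
$$\tau(\hat v_w)\le\sqrt e\,\max_{S\in\mathbb A}\hat\tau_S\,\Big(\frac{M}{|\mathbb A|}\cdot\frac{\log(eM/\delta)}{\delta}\Big)^{1/(K-1)}. \tag{2.3}$$

The collection may depend on the data in any way, so (2.3) holds for all stability and prediction cutoffs simultaneously. Remark A.1 shows that, for fixed $K$ and $\delta$, it is sharp up to the logarithmic factor.

## 3 Stable blankets

Causal structure supplies a benchmark, and it explains why many sets should pass.

**Setting 2 (underlying causal model).** Setting 1 is generated by the structural equations $W=BW+\mu_0+c_e+\varepsilon$. The graph of $B$ is acyclic, and $\varepsilon\sim\mathcal N(0,D)$ with $D\succ0$ diagonal. The shifts $c_e\sim\mathcal N(0,\Gamma)$ vanish outside a set of *targets*, which does not contain $Y$. Thus
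$$\Sigma=(\mathrm{Id}-B)^{-1}D(\mathrm{Id}-B)^{-\top},\qquad H=(\mathrm{Id}-B)^{-1}\Gamma(\mathrm{Id}-B)^{-\top}.$$
The graph and the targets are unknown. We measure the strength of the training shifts by $\kappa=\operatorname{tr}(\Sigma_{XX}^{-1}H_{XX})$.

Let $F$ consist of the targeted children of $Y$ and their descendants, and let $N^{\rm int}=[d]\setminus F$. The stable blanket $\mathrm{SB}$ of Pfister et al. is formed by the parents of $Y$, its children outside $F$, and the other parents of those children. Put
$$\mathbb I=\{S:\mathrm{SB}\subseteq S\subseteq N^{\rm int}\},\qquad m=|\mathrm{SB}|+|F| .$$
The next lemma is the linear form of their observation that $\mathrm{SB}$ and $N^{\rm int}$ give the same stable regression.

**Lemma 3.1 (an interval of stable sets).** *In Setting 2 there is a vector $v^*=(-\beta^*,1)$, with $\beta^*$ supported on $\mathrm{SB}$, such that $Hv^*=0$ and $(\Sigma v^*)_j=0$ for all $j\in N^{\rm int}$.*

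All sets in $\mathbb I$ therefore have the same population regression. Its risk is $\sigma^2=Q(v^*)$ for every $R$, and this is our benchmark. The sets in $\mathbb I$ form a fraction $2^{-m}$ of all subsets, whatever the dimension.

### 3.1 Why selection fails

Variables that are irrelevant to the stable blanket can still help an unstable set to look stable.

**Example 3.2 (one shifted child).** For even $q$, take $d=2q+1$ predictors $U^1,\dots,U^q,V^1,\dots,V^q,Z$ with
$$U^j=\varepsilon_{U^j},\quad V^j=c^j+\varepsilon_{V^j},\quad Y=\sum_jU^j+\varepsilon_Y,\quad Z=2Y+\frac1{\sqrt q}\sum_jV^j+c^0+\varepsilon_Z .$$
The noise variables are standard normal. The shifts $c^0,\dots,c^q$ are independent with variance $h=q^{-3}$, and $R=q^2$. Here $\mathrm{SB}=\{U^1,\dots,U^q\}$, $F=\{Z\}$ and $\sigma^2=1$.

The mean residual of a set containing $Z$ involves the sum of the shifts of the omitted $V^j$. Among exponentially many such sums, some cancel in every training environment.

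**Theorem 3.3 (the Pareto front fails).** *In Example 3.2, fix $K\ge2$ and let $q\to\infty$ with $q^{11}\le n\le3^{q/k}$. With probability tending to one, the following hold.*

1. *There is a set $S^*\ni Z$ with $\hat Q_{S^*}<\hat Q_S$, $\hat\tau_{S^*}<\hat\tau_S$ and $|S^*|<|S|$ for all $S\in\mathbb I$.*
2. *Every $S\notin\mathbb I$ has $\operatorname{Risk}(\hat f^S)\ge2\sigma^2$.*
3. *Let $t$ be any cutoff for which $\hat{\mathbb G}=\{S:\hat\tau_S\le t\}$ meets $\mathbb I$. Every average over $\{S\in\hat{\mathbb G}:\hat Q_S\le\min_{S'\in\hat{\mathbb G}}\hat Q_{S'}+1/4\}$ has risk at least $q/16$.*

By parts 1 and 2, every set that is Pareto optimal for $(\hat Q_S,\hat\tau_S,|S|)$ fails. This covers minimizing $\hat Q_S+\lambda_1\hat\tau_S^2+\lambda_2|S|$ with $\lambda_1,\lambda_2\ge0$, and the constrained versions of this problem, even with tuning parameters chosen by an oracle. Part 3 shows that a prediction cutoff tied to the best accepted set has the same defect, although it is followed by an average. In contrast, the average of Section 4 has excess risk $O(q^{10}/n)$ in this example.

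A rule could avoid the Pareto front by choosing at random. There is a second, polynomial, obstacle that applies to every rule returning one set.

**Proposition 3.4 (every selector is slow).** *Fix $d=2$, $K\ge2$ and $R\ge3$, and let $n$ be sufficiently large. For every possibly randomized rule $\hat S$ there is a model in Setting 2 with $\kappa\le1$ in which, with probability at least $1/3$,*
$$\operatorname{Risk}(\hat f^{\hat S})-\sigma^2\ge c\,\sigma^2/\sqrt N .$$

The average of Section 4 has excess risk of order $1/n$ on this class.

### 3.2 Limits of extrapolation

The following bound applies to all procedures, including those that return nonlinear functions.

**Theorem 3.5 (minimax lower bound).** *Let $d\ge m\ge40k$ and $R^2\ge1000\,m$. For every possibly randomized procedure $\hat f$ there is a model in Setting 2 with $|\mathrm{SB}|+|F|=m$, $\kappa\le1$ and diagonal $\Gamma$ in which, with probability at least $3/4$,*
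$$\operatorname{Risk}(\hat f)-\sigma^2\ge c\,\sigma^2R^2\min\Big\{\frac1m,\ \frac{4^{m/(K-1)}}{n}\Big\}.$$
*This remains true if the procedure is given $\Sigma$ and the targets.*

## 4 Proposed method

### 4.1 Choosing the weights

We replace the last two terms of (2.1) by the certificate. Take $\delta=1/100$ and solve the convex program
$$\hat w\in\operatorname*{arg\,min}_w\ \hat Q(\hat v_w)+(R^2+4)\,\psi(w)^2. \tag{4.1}$$
The estimator $\hat f_{\hat w}$ has the same form as stabilized regression. It differs in that a large group of sets with good scores can outweigh a small group with excellent scores.

**Theorem 4.1 (oracle inequality).** *In Setting 1 with $N\ge C_0d$, with probability at least $0.96$,*
$$\operatorname{Risk}(\hat f_{\hat w})\le\Big(1+\frac{Cd}N\Big)\min_w\Big\{Q(\hat v_w)+(R^2+4)\,\psi(w)^2\Big\}.$$

Since $\Sigma$ and $H$ are arbitrary, this also covers linear models with hidden variables or cycles.

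### 4.2 Competing with the stable blanket

In a causal model we can compare $\hat w$ with weights supported on $\mathbb I$.

**Theorem 4.2 (excess risk over the stable blanket).** *In Setting 2, let $N\ge C_0d$ and $\pi(\mathbb I)>0$. With probability at least $0.94$,*
$$\operatorname{Risk}(\hat f_{\hat w})-\sigma^2\le C\sigma^2\Big[\frac dN+\frac{R^2}{n}\Big(1+\frac\kappa K\Big)\Lambda^{2/(K-1)}\Big],\qquad
\Lambda=\min\Big\{\frac L{\pi(\mathbb I)},\ \min_{S\in\mathbb I}\frac1{\pi_S}\Big\}.$$

The theorem assumes neither faithfulness nor a lower bound on edge weights or shifts.

**Corollary 4.3 (choice of candidates).** *The following bounds hold in Theorem 4.2.*

1. *If $\pi$ is uniform on all subsets, then $\Lambda\le Cd\,2^m$.*
2. *If $\pi$ draws a size uniformly and then a uniform set of that size, then $\Lambda\le Cd\,(m+1)\binom m{|\mathrm{SB}|}$.*
3. *If $m\le\bar m$ and $\pi$ is the empirical distribution of $5\cdot2^{\bar m}$ independent uniform subsets, then $\Lambda\le5\cdot2^{\bar m}$ with probability at least $0.99$.*

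The first two choices need no knowledge of the graph. In Example 3.2, the second gives $\Lambda=O(q^3)$ and hence the excess risk $O(q^{10}/n)$ stated above. The third shows that subsampling sets, which Pfister et al. introduce to save computation, also regularizes.

The third choice matches Theorem 3.5. Suppose that $d\ge m\ge40k$, $R^2\ge1000\,d$ and $n\ge\max\{m4^{m/k},C_0d\}$. Over models with $|\mathrm{SB}|+|F|\le m$ and $\kappa\le1$, we obtain
$$\inf_{\hat f}\ \sup_{\text{models}}\ \operatorname{median}\Big(\frac{\operatorname{Risk}(\hat f)-\sigma^2}{\sigma^2}\Big)\asymp\frac{R^2\,4^{m/(K-1)}}n,$$
with universal constants.

## 5 Discussion

With few environments, a good stability score is weak evidence about a set that was found by searching. It becomes strong evidence about an average when many sets share it, and causal models provide many such sets. This suggests reporting the fraction of averaged sets together with the fit, and lowering the demands on prediction when that fraction is tiny.

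Our results concern Gaussian mean shifts and the scores of Section 2. Theorem 3.3 makes no claim about other invariance scores, and we have not optimized constants or tested (4.1) empirically. The lower bound covers $K-1\le m/40$, and better rates may be possible with more environments. The certificate itself rests on a single small-ball inequality for each fitted regression. Such inequalities for nonlinear learners would extend it beyond linear models.

## A Proofs

We use two standard facts. First, for all $t>0$,
$$\mathbb P(\chi^2_k\le tk)\le e^{k/2}\,\mathbb Ee^{-\chi_k^2/(2t)}=e^{k/2}(1+1/t)^{-k/2}\le(et)^{k/2}. \tag{A.1}$$
Second, let $\eta=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathrm{Id}\|_{\rm op}$, so that
$$|u^\top(\hat\Sigma-\Sigma)v|\le\eta\sqrt{Q(u)Q(v)}\quad\text{for all }u,v. \tag{A.2}$$
With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $\nu\times(d+1)$ matrix are within $\sqrt{d+1}+t$ of $\sqrt\nu$ (Davidson and Szarek, 2001, Theorem II.13). Since $\nu\ge N/2$, for $N\ge C_0d$ this gives $\eta=O_P(\sqrt{d/N})$, and $\eta^2\le Cd/N\le1/2$ with probability at least $0.99$.

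### Proof of Theorem 2.1 and Corollary 2.2

Condition on $\hat\Sigma$ and write $\tau_S=\tau(\hat v_S)$. Then $k\hat\tau_S^2/\tau_S^2\sim\chi_k^2$. Define $r_S$ by
$$\tau_S=\sqrt e\,\delta^{-1/k}\hat\tau_Sr_S .$$
By (A.1), $\mathbb P(r_S^k>z)\le\delta/z$ for all $z>0$. A union bound gives $\max_S\pi_Sr_S^k\le1$ with probability at least $1-\delta$. Furthermore,
$$\mathbb E\sum_S\pi_S\min\{r_S^k,1/\pi_S\}\le\sum_S\pi_S\int_0^{1/\pi_S}\min\{1,\delta/z\}\,dz=\delta L .$$
By Markov's inequality, the sum on the left is at most $L$ with probability at least $1-\delta$. On both events, $r$ is feasible in the definition of $\psi$. Since $\tau$ is a norm, $\tau(\hat v_w)\le\sum_Sw_S\tau_S\le\psi(w)$ for all $w$.

The first bound in (2.2) follows from $r_S\le\pi_S^{-1/k}$, and the second from Hölder's inequality. For $w=\pi(\cdot\mid\mathbb A)$, the second bound gives
$$\psi(w)\le\sqrt e\,\max_{S\in\mathbb A}\hat\tau_S\,\Big(\frac{L}{\delta\,\pi(\mathbb A)}\Big)^{1/k}. \tag{A.3}$$
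Taking $\pi$ uniform on the $M$ candidates proves the corollary. ∎

### Proof of Lemma 3.1

The set $F$ is closed under taking descendants and, by acyclicity, contains no parent of $Y$. Hence $N^{\rm int}\cup\{Y\}$ contains the parents of all its members. For a fixed shift, its density is the product of their structural conditionals.

The factors involving $y$ belong to $Y$ and to its children outside $F$. None of these is a target, and their factors involve only $Y$ and $X^{\rm SB}$. So the law of $Y$ given $X^{N^{\rm int}}$ is $\mathcal N(\alpha+\beta^{*\top}X,\sigma^2)$, with $\beta^*$ supported on $\mathrm{SB}$ and with parameters that do not depend on the shift. Thus $v^{*\top}W$ is uncorrelated with $X^{N^{\rm int}}$ and has mean $\alpha$ under every shift. The first property gives $(\Sigma v^*)_j=0$ on $N^{\rm int}$. The second gives $v^{*\top}Hv^*=0$, hence $Hv^*=0$. ∎

### Proof of Theorem 3.3

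Let $v_S$ be the population version of $\hat v_S$, and let $h_n=h+1/n$. Note that $H\preceq h\Sigma$.

*Step 1: population regressions.* If $S\in\mathbb I$, then $v_S=v^*$ and $Q(v_S)=1$. If $S\notin\mathbb I$ and $Z\notin S$, then $S$ omits some $U^j$, so $Q(v_S)\ge2$.

Now let $Z\in S$. After subtracting the included $U^j$ and $V^j$, we regress a variable $Y'$ of variance $\alpha\ge1$ on $2Y'$ plus independent noise of variance $\alpha'\in[1,2]$. The coefficient $\lambda_S$ of $Z$ and the residual variance are
$$\lambda_S=\frac{2\alpha}{4\alpha+\alpha'}\in\Big[\frac13,\frac12\Big],\qquad Q(v_S)=\frac{\alpha\alpha'}{4\alpha+\alpha'}\le\frac12 .$$

*Step 2: estimation error.* Put $\Delta_S=\hat v_S-v_S$. The normal equations give $\hat Q(\Delta_S)=-\Delta_S^\top(\hat\Sigma-\Sigma)v_S$. By (A.2),
$$Q(\Delta_S)^{1/2}\le\frac{\eta}{1-\eta}\,Q(v_S)^{1/2}=O_P(\sqrt{q/n}),$$
uniformly over sets that contain $Z$ or lie in $\mathbb I$. Also $\hat\tau(\Delta)^2\le\operatorname{tr}(\Sigma^{-1}\hat H)\,Q(\Delta)$, and $\mathbb E\operatorname{tr}(\Sigma^{-1}\hat H)\le(d+1)h_n=O(q^{-2})$. Uniformly over the same sets, therefore,
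$$\hat\tau_S=\hat\tau(v_S)+o_P(n^{-1/2}). \tag{A.4}$$
The noise $\varepsilon_Z$ enters only $Z$, so the $Z$-coordinate of $\Delta_S$ is at most $Q(\Delta_S)^{1/2}$ in absolute value. With probability tending to one, it follows that:

- every set containing $Z$ has $\hat Q_S\le0.6$ and fitted $Z$-coefficient at least $1/4$;
- every other set has $\hat Q_S\ge0.9$.

An affine predictor with $Z$-coefficient at least $1/4$ has risk at least $R^2h/16=q/16$, because $c^0$ enters only $Z$. Together with $\operatorname{Risk}(\hat f^S)\ge Q(v_S)$, this proves part 2.

*Step 3: a subset-sum problem.* For $s\in\{\pm1\}^q$ with $\sum_js_j=0$, let $S_s=\{Z\}\cup\{V^j:s_j=-1\}$. These sets share one coefficient $\lambda$. Their population residuals have the form
$$r_0-\frac{\lambda}{2\sqrt q}\sum_js_jV^j,$$
where $r_0$ is a fixed linear combination of $Y$, $c^0+\varepsilon_Z$ and $\sum_jV^j$.

Write the $k$ contrasts of $V^j$ as $\sqrt{h_n}\,g_j$, with $g_j$ independent and standard normal in $\mathbb R^k$. Put $T_s=q^{-1/2}\sum_js_jg_j$, and write the contrasts of $r_0$ as $\frac\lambda2\sqrt{h_n}\,G$. Then
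$$\hat\tau(v_{S_s})=\frac{\lambda\sqrt{h_n}}{2\sqrt k}\,\|G-T_s\| . \tag{A.5}$$
Since $\sum_js_j=0$, the Gaussian vector $G$ is independent of the family $(T_s)_s$. Since $\tau(v_{S_s})^2\le h_n/2$, its coordinates have bounded variance.

Let $t\to0$ with $t\ge n^{-1/2}$, and let $J_t(x)=\#\{s:\|T_s-x\|\le t\}$. Write $\varphi$ for the standard normal density on $\mathbb R^k$ and $\mathrm{vol}(t)$ for the volume of a ball of radius $t$. We claim that, uniformly for $x$ in compact sets,
$$J_t(x)=(1+o_P(1))\binom q{q/2}\varphi(x)\,\mathrm{vol}(t). \tag{A.6}$$
The expectation of $J_t(x)$ is asymptotic to the right-hand side. It diverges because $t^k\ge3^{-q/2}$. For the second moment, note that $T_s$ and $T_{s'}$ have correlation $\varrho=\langle s,s'\rangle/q$, and split the pairs into three groups.

- If $|\varrho|\le q^{-1/4}$, the joint density on the product of the two balls is $(1+o(1))\varphi(x)^2$.
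- If $q^{-1/4}<|\varrho|<1$, then $1-\varrho^2\ge1/q$, so the joint density is at most $q^{k/2}$. By Hoeffding's inequality and $\binom q{q/2}\ge2^q/(q+1)$, these pairs form a fraction at most $2(q+1)e^{-\sqrt q/2}$ of all pairs.
- The pairs $s'=\pm s$ contribute at most $2\,\mathbb EJ_t(x)$.

Thus $\mathbb EJ_t(x)^2\le(1+o(1))(\mathbb EJ_t(x))^2$, and Chebyshev's inequality gives (A.6). By independence and tightness, (A.6) also holds at $x=G$.

*Step 4: conclusion.* Take $t=n^{-1/2}$. By (A.4)–(A.6), there is a set $S^*=S_s$ with $\hat\tau_{S^*}=o_P(n^{-1/2})$. On the other hand, $nk\,\hat\tau(v^*)^2\sim\chi_k^2$. So (A.4) shows that $\sqrt n\min_{S\in\mathbb I}\hat\tau_S$ is bounded away from zero in probability. Moreover $|S^*|=q/2+1<q\le|S|$ for $S\in\mathbb I$. With Step 2, this proves part 1.

If $\hat{\mathbb G}$ meets $\mathbb I$, it contains $S^*$. All sets averaged in part 3 then have $\hat Q_S\le0.85$, so they contain $Z$. Their average has $Z$-coefficient at least $1/4$, which proves part 3. ∎

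**Remark A.1 (sharpness of the count).** Use the sets $S_s$ as candidates, and let $\mathbb A$ consist of those with $\hat\tau_S\le n^{-1/2}$. Applying (A.4)–(A.6) with $t=(nh_n)^{-1/2}$ gives $M/|\mathbb A|=O_P((nh_n)^{k/2})$. The right-hand side of (2.3) is then $O_P(\sqrt h\,(\log M)^{1/k})$. By Step 2, the left-hand side is at least $\sqrt h/4$ with probability tending to one.

### Proof of Proposition 3.4

For $\theta\in(0,1/2]$ define two models, both with $\mu=0$ and $H=\frac14\mathbf 1\mathbf 1^\top$. Under $\Sigma_\pm$, the predictors are independent with variances $1\pm\theta$ and $1\mp\theta$, and $Y=X^1+X^2+\varepsilon$ with $\varepsilon$ independent and standard normal. Both models have $\kappa\le1$.

Factorize $\Sigma_+$ in the order $X^1,Y,X^2$. The coefficient of $X^1$ in the equation for $Y$ is one, and the equation for $X^2$ depends on $Y-X^1$. So a displacement along $\mathbf 1$ shifts the equations of both predictors but not that of $Y$. This model lies in Setting 2, with $\mathrm{SB}=\{1\}$ and $\sigma^2=2-\theta$. By symmetry, the other has $\mathrm{SB}=\{2\}$ and the same $\sigma^2$.

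In either model, the wrong singleton has risk at least $2+\theta$, and the empty set has risk at least $3$. The slopes of the full set converge to $(1,1)$, so its risk is at least $1+R^2/4-o_P(1)$. This exceeds $3$ with probability tending to one. On that event, $\hat S\ne\mathrm{SB}$ costs at least $2\theta$.

After an orthogonal transformation within each environment, the data are $N$ independent centered Gaussian vectors with covariances $\Sigma_\pm$ or $\Sigma_\pm+nH$. In both cases the two covariances are within a factor $(1+\theta)/(1-\theta)$ of each other in the semidefinite order. The Kullback–Leibler divergence between the models is therefore at most $CN\theta^2$. For $\theta=c/\sqrt N$, their total variation distance is at most $1/4$. Hence $\hat S\ne\mathrm{SB}$ with probability at least $3/8$ in one of them. ∎

### Proof of Theorem 3.5

We may assume $d=m$. Further predictors can be added as isolated, unshifted noise, and by Jensen's inequality they do not help. Put
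$$h=\frac1m,\qquad\lambda=\frac mk\ge40,\qquad\gamma^2=\frac1{1+nh},\qquad\omega=\min\{1,\,10^{-7}2^\lambda\gamma\},\qquad b=\frac\omega{\sqrt m}.$$

*Step 1: the models.* Let $\Sigma$ be the covariance of $X\sim\mathcal N(0,\mathrm{Id})$ and $Y=b\mathbf 1^\top X+\varepsilon$, with $\varepsilon$ independent and standard normal. For $P\subseteq[m]$, obtain $B$ and $D$ by successive regressions in the order $X^P,Y,X^{P^c}$. Let every predictor be a target, with independent shifts of variances $hD_{jj}$.

The parents of $Y$ are the variables in $P$. Each variable in $P^c$ is a child of $Y$, since it is correlated with $Y$ given any other predictors. So $\mathrm{SB}=P$, $F=P^c$ and $\sigma_P^2=1+b^2|P^c|\in[1,2]$. Since $H\preceq h\Sigma$, we have $\kappa\le1$.

Use the coordinates $(X,Y-b\mathbf 1^\top X)$, in which $\Sigma=\mathrm{Id}$. The residual $Y-b\mathbf 1_P^\top X$ is the inner product with $z_P=(b\mathbf 1_{P^c},1)$. Let $u_P=z_P/\sigma_P$, a unit vector. Every equation except that of $Y$ is shifted with $h$ times its noise variance, so
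$$H=h(\mathrm{Id}-u_Pu_P^\top).$$
Lagrange's identity, keeping only the terms that involve the last coordinate, gives
$$1-\langle u_P,u_{P'}\rangle^2\ge\frac{\|z_P-z_{P'}\|^2}{\sigma_P^2\sigma_{P'}^2}\ge\frac{b^2|P\triangle P'|}4. \tag{A.7}$$

Draw $P$ uniformly, and set $\mu=\zeta u_P$ with an independent $\zeta\sim\mathcal N(0,h/K)$. Given $P$, the overall mean then has law $\mathcal N(0,(h+1/n)\mathrm{Id}/K)$, which does not depend on $P$. Hence the posterior of $P$ depends only on the rescaled contrasts
$$G_1,\dots,G_k\ \overset{\rm iid}\sim\ \mathcal N\big(0,\mathrm{Id}-(1-\gamma^2)u_Pu_P^\top\big).$$

*Step 2: the posterior is spread out.* Let $(P',\zeta')$ be a conditionally independent draw from the posterior. We show that
$$\mathbb P(|P\triangle P'|\le m/100)\le1/25. \tag{A.8}$$
With respect to the standard Gaussian law $\mathbb P_0$, the contrasts have density
$$\ell_P=\prod_{i=1}^k\gamma^{-1}\exp\Big(-\tfrac12(\gamma^{-2}-1)\langle G_i,u_P\rangle^2\Big)$$
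given $P$, and marginal density $\bar\ell=2^{-m}\sum_P\ell_P$.

Let $\theta=\max\{\gamma,\omega\}$. Let $E$ be the event that the squared last coordinates of the $G_i$ sum to at most $200k\theta^2$. Given $P$, each of these coordinates has variance $1-(1-\gamma^2)/\sigma_P^2\le2\theta^2$. So $\mathbb P(E^c)\le0.01$. By (A.1), $\mathbb P_0(E)\le(24\theta)^k$. With $\ell_{\min}=(24\theta)^{-k}/100$, we obtain
$$\mathbb P(\bar\ell<\ell_{\min})\le\mathbb P(E^c)+\ell_{\min}\,\mathbb P_0(E)\le0.02 .$$
The posterior mass of a set $A$ is $2^{-m}\ell_A/\bar\ell$. The probability in (A.8) is thus at most
$$0.02+\frac{2^{-m}}{\ell_{\min}}\max_P\sum_{A:\,|A\triangle P|\le m/100}\mathbb E_0[\ell_P\ell_A]. \tag{A.9}$$
A Gaussian integral and (A.7) give
$$\mathbb E_0[\ell_P\ell_A]=\big(1-(1-\gamma^2)^2\langle u_P,u_A\rangle^2\big)^{-k/2}\le\max\big\{\gamma^2,\ b^2|A\triangle P|/4\big\}^{-k/2}.$$

For $x\in(0,1]$, a Hamming ball of radius $xm$ has at most $(e/x)^{xm}\le e^{2m\sqrt x}$ points. So at most $e^{2k}$ sets lie within distance $m/\lambda^2$ of $P$, and each contributes at most $\gamma^{-k}$. There are at most $e^{m/5}$ other sets in the sum, and each contributes at most $(2\lambda/\theta)^k$. Hence (A.9) is at most
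$$0.02+100\Big(\frac{24e^2\,\theta}{2^\lambda\gamma}\Big)^k+100\big(48\lambda e^{\lambda/5}2^{-\lambda}\big)^k .$$
Since $\lambda\ge40$, we have $10^{-7}2^\lambda\ge1$, and so $\theta\le10^{-7}2^\lambda\gamma$. Both brackets are then below $10^{-4}$, which proves (A.8).

*Step 3: no function predicts well in two distant models.* Let $\rho=R^2h\ge1000$, and fix $(P,\zeta)$ with $|\zeta|\le1$. The test point has mean $\zeta u_P$ and covariance $(1+\rho)\mathrm{Id}-\rho u_Pu_P^\top$. The $X$-part of $u_P$ has squared norm at most $1/2$, so $\operatorname{Cov}(X)\succeq\frac{1+\rho}2\mathrm{Id}$.

Let $f_P(x)=\zeta\sigma_P+b\mathbf 1_P^\top x$ and $r=Y-f_P(X)$. Then $r$ is centered with variance $\sigma_P^2$, and $\operatorname{Cov}(X,r)=b\mathbf 1_{P^c}$. Hence $\mathbb E[\mathbb E(r\mid X)^2]\le2\omega^2/(1+\rho)$. Expanding the square and using $2xy\le x^2/2+2y^2$, every $f$ satisfies
$$\operatorname{Risk}(f)-\sigma_P^2\ge\tfrac12\,\mathbb E(f-f_P)^2-\frac{4\omega^2}{1+\rho}. \tag{A.10}$$

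The law of $X/\sqrt{1+\rho}$ differs from the standard Gaussian only along one unit vector $a$. In that direction its variance lies in $[1/2,1]$ and its squared mean is at most $1/2$. Its density relative to the standard Gaussian is therefore at least $\exp(-1-\frac32\langle x,a\rangle^2)$.

Consider a second model $(P',\zeta')$ with $|\zeta'|\le1$ and direction $a'$. Both laws dominate the measure with relative density
$$\exp\big(-1-\tfrac32\langle x,a\rangle^2-\tfrac32\langle x,a'\rangle^2\big).$$
This measure has mass at least $1/(4e)$ and is proportional to a centered Gaussian with covariance at least $\mathrm{Id}/7$. It follows that
$$\mathbb E(f-f_P)^2+\mathbb E'(f-f_{P'})^2\ge\frac12\cdot\frac{(1+\rho)\,b^2|P\triangle P'|}{28e}.$$
If $|P\triangle P'|>m/100$, then by (A.10) the two excess risks sum to at least
$$\omega^2\Big(\frac{1+\rho}{30800}-\frac8{1+\rho}\Big)\ge2\cdot10^{-5}\rho\,\omega^2 .$$

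*Step 4: conclusion.* Say that $\hat f$ succeeds for $(P,\zeta)$ if $|\zeta|\le1$ and its excess risk is below $10^{-5}\rho\omega^2$. Let $p$ be the probability of success under the prior. Given the data and the randomness of the procedure, $(P,\zeta)$ and $(P',\zeta')$ are independent and identically distributed. So $\hat f$ succeeds for both with probability at least $p^2$. By Steps 2 and 3, $p\le1/5$.

Since $\mathbb P(|\zeta|>1)\le h/K\le1/80$, there is a model in which, with probability at least $3/4$, the excess risk is at least
$$10^{-5}R^2\min\Big\{\frac1m,\ \frac{10^{-14}\,4^\lambda}{m+n}\Big\}\ge c\,\sigma_P^2R^2\min\Big\{\frac1m,\ \frac{4^\lambda}n\Big\}.$$
All models in the family have the same $\Sigma$ and the same targets, which gives the last claim. ∎

### Proof of Theorem 4.1

Write $\hat v=\hat v_{\hat w}$ and $p(w)=(R^2+4)\psi(w)^2$. The vector $\hat v$ depends only on $(\hat\Sigma,\hat H)$. Given these, the last term of (2.1) is distributed as $\tau(\hat v)^2\chi_1^2/K$. It is at most $4\tau(\hat v)^2$ with probability at least $0.99$. Using Theorem 2.1 and the bound on $\eta$, with probability at least $0.96$ we have
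$$\operatorname{Risk}(\hat f_{\hat w})\le Q(\hat v)+p(\hat w)\qquad\text{and}\qquad\eta^2\le Cd/N\le1/2 .$$

Take any weights $w$ and put $u=\hat v_w-\hat v$. The function $p$ is convex, so optimality of $\hat w$ along the segment to $w$ gives $2\hat v^\top\hat\Sigma u+p(w)-p(\hat w)\ge0$. By (A.2),
$$\begin{aligned}
Q(\hat v_w)+p(w)&\ge Q(\hat v)+2\hat v^\top\hat\Sigma u-2\eta\sqrt{Q(\hat v)Q(u)}+Q(u)+p(w)\\
&\ge(1-\eta^2)\,Q(\hat v)+p(\hat w)\\
&\ge(1-\eta^2)\operatorname{Risk}(\hat f_{\hat w}).
\end{aligned}$$
Dividing by $1-\eta^2$ finishes the proof. ∎

### Proof of Theorem 4.2 and Corollary 4.3

For $S\in\mathbb I$, let $\Delta$ be the restriction of $\hat\beta_S-\beta^*$ to $S$. By Lemma 3.1,
$$Q(\hat v_S)=\sigma^2+\Delta^\top\Sigma_{SS}\Delta,\qquad\tau(\hat v_S)^2=\Delta^\top H_{SS}\Delta+Q(\hat v_S)/n .$$
For Gaussian least squares, $\mathbb E\Delta\Delta^\top=\sigma^2\Sigma_{SS}^{-1}/(\nu-|S|-1)$. We take $C_0$ large enough that $\nu-d-1\ge N/4\ge d$. The matrix $\Sigma_{SS}^{-1}$, padded with zeros, is at most $\Sigma_{XX}^{-1}$, so $\operatorname{tr}(\Sigma_{SS}^{-1}H_{SS})\le\kappa$. Therefore
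$$\mathbb EQ(\hat v_S)-\sigma^2\le\frac{4\sigma^2d}N,\qquad \mathbb E\hat\tau_S^2=\mathbb E\tau(\hat v_S)^2\le t^2:=\frac{4\sigma^2}n\Big(1+\frac\kappa K\Big).$$

Let $\mathbb J=\mathbb I$ if the first term attains the minimum in $\Lambda$. Otherwise let $\mathbb J$ consist of one set in $\mathbb I$ with the largest $\pi_S$. Put
$$\mathbb A=\{S\in\mathbb J:\hat\tau_S^2\le200\,t^2\}.$$
Then $\mathbb E\,\pi(\mathbb J\setminus\mathbb A)\le\pi(\mathbb J)/200$. By Markov's inequality, each of the following holds with probability at least $0.99$:
$$\pi(\mathbb A)\ge\frac{\pi(\mathbb J)}2,\qquad\sum_{S\in\mathbb J}\frac{\pi_S}{\pi(\mathbb J)}\big(Q(\hat v_S)-\sigma^2\big)\le\frac{400\,\sigma^2d}N .$$
On these events take $w=\pi(\cdot\mid\mathbb A)$. Since $Q$ is convex and the summands are nonnegative, $Q(\hat v_w)\le\sigma^2(1+800d/N)$. Also $\psi(w)^2\le Ct^2\Lambda^{2/k}$. This follows from (A.3) in the first case and from the first bound in (2.2) in the second. Inserting $w$ into Theorem 4.1 proves Theorem 4.2.

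For the corollary, note that $L\le d\log2+\log(100e)\le Cd$. In part 1, $\pi(\mathbb I)=2^{-m}$. In part 2, $\pi_S=\int_0^1x^{|S|}(1-x)^{d-|S|}\,dx$, so
$$\pi(\mathbb I)=\int_0^1x^{|\mathrm{SB}|}(1-x)^{|F|}\,dx=\Big[(m+1)\binom m{|\mathrm{SB}|}\Big]^{-1}.$$
In part 3, all sampled sets miss $\mathbb I$ with probability at most $e^{-5}<0.01$. Otherwise some $S\in\mathbb I$ has $\pi_S\ge1/(5\cdot2^{\bar m})$. ∎
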